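\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\rat}{rat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{An exponential quantum speedup for simulating chirped waves\\
in the defocusing nonlinear Schr\"odinger equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rigorous quantum algorithms for nonlinear differential equations usually need dissipation or noise to reach long times. We prove an exponential quantum speedup, with classical input and output, for a wave equation that has neither: the defocusing cubic nonlinear Schr\"odinger equation on the line. The initial data are chirped waves $A(x)e^{-ix^2/4}$. The profile $A$ is any function supported in $[-L,L]$ that is bounded, together with two derivatives, by a fixed constant $\lambda$, which need not be small. Our algorithm estimates the mass in a given region at time $t$ to additive error $\epsilon L$. Its cost is polynomial in $1/\epsilon$ and in the logarithms of $L$, $t$ and the spatial resolution, with constants depending on $\lambda$. The evolution of these data can therefore be fast-forwarded exponentially.

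We then show that the same problem is classically hard for every $\lambda>0$, already at a constant value of $\epsilon$. Any randomized algorithm needs $\Omega(L^{1/10}/\log^2L)$ queries to the profile. For profiles given by circuits, an efficient classical estimator would factor products of two safe primes, and an efficient classical sampler for the intensity would factor all integers. Both the algorithm and the lower bounds use the Riccati equation of inverse scattering theory, and neither expands in the strength of the nonlinearity.
\end{abstract}

\section{Introduction}\label{sec:intro}

Classical systems with quadratic Hamiltonians give some of the clearest examples of an exponential quantum advantage in simulation. Babbush et al.\ showed that estimating kinetic energies in an exponentially large network of harmonic oscillators is $\mathsf{BQP}$ complete \cite{BBK}. Krovi \cite{Krovi} gave algorithms that allow damping and forcing and proved hardness for weak damping, and Schade et al.\ \cite{Schade} treated strong localized dissipation. In each case the task has a classical answer, an efficient quantum algorithm and a proof of classical hardness. In each case the equations of motion are also linear.

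Much less is known for nonlinear equations. Carleman linearization is efficient when dissipation dominates the nonlinearity \cite{Liu}, and in that regime the dynamics can even be fast-forwarded \cite{LiAn}. Noise makes stronger nonlinearities accessible, at a cost polynomial in the evolution time \cite{Bravyi}. Without such assumptions there are exponential lower bounds for algorithms that receive the initial condition as a quantum state \cite{Liu,Lewis}. Even the integrable Korteweg--de Vries equation needs $\Omega(t^2)$ copies of that state \cite{Ameri}. Krovi \cite{Krovi} proposed to look for particular equations that can be linearized exactly, and solved the Riccati equation by way of its M\"obius linearization. His algorithms have since been improved \cite{Wang}. It is natural to ask whether this route leads to a provable exponential advantage for a conservative nonlinear wave equation of physics.

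We show that it does. We study the defocusing cubic nonlinear Schr\"odinger (NLS) equation
\begin{equation}\label{eq:nls}
 i\partial_tu+\partial_x^2u=2|u|^2u\,,\qquad u(x,0)=A(x)\,e^{-ix^2/4}\,,
\end{equation}
which is Hamilton's equation for the quartic energy $\int(|\partial_xu|^2+|u|^4)\,dx$. In optics, the initial condition is a beam with profile $A$ that passes through a lens and enters a Kerr medium. Units are chosen so that the linear focus is at $t=1$. The profile is supported in an exponentially long interval $[-L,L]$. We require only that $A$, $A'$ and $A''$ be bounded by a constant $\lambda$, so it can carry on the order of $L$ independent bits. For every fixed $\lambda$, we estimate the mass $\int_S|u(x,t)|^2dx$ in a region $S$ to additive error $\epsilon L$, at a cost polynomial in $1/\epsilon$ and in the logarithms of $L$, $t$ and the resolution of $S$ (Theorem~\ref{thm:main}). The algorithm is given the values of $A$ and nothing else about the solution. It needs no promise on a condition number or on the stability of the flow.

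Since the NLS equation is integrable, one may suspect that the task is easy for classical computers too. We prove that it is not (Theorem~\ref{thm:hard}). For every $\lambda>0$ and a sufficiently small constant $\epsilon$, classical algorithms need $L^{\Omega(1)}$ queries to $A$. When $A$ is given by a circuit, the task is at least as hard as factoring a product of two safe primes. We are not aware of an earlier exponential separation for a nonlinear wave equation without dissipation, noise or a smallness assumption.

The algorithm follows the inverse scattering method of Zakharov and Shabat \cite{ZS}. A Riccati equation in the variable $x$ maps $u$ to a reflection coefficient $r$, which evolves by a phase. This Riccati equation runs over an exponentially long interval, but for chirped data only a short stretch is resonant at any one frequency. The rest contributes a phase that can be estimated by sampling, so single values of $r$ are easy to compute. The same analysis shows that $|r|$ stays away from $1$, uniformly in $L$. To return from $r$ to $u$, we prove that the continuous inverse problem is close to a finite one that consists of a well-conditioned triangular factorization. We carry out that factorization coherently by a binary search. For the lower bounds, we show that a periodic profile produces sharp diffraction spots at every amplitude, and that a constant fraction of the mass reaches spots that reveal the period.

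Several ingredients are classical. The splitting into a resonant zone and a logarithmic phase is familiar from the long-time asymptotics of the NLS equation \cite{ZM,DZ}. The connection between Schur's recursion and triangular factorization belongs to the theory of displacement structure \cite{KS}. The form that we use is the defocusing counterpart of the ``half Cholesky'' identity of Ni and Ying \cite{NY}. Period finding by a Fourier transform is due to Shor \cite{Shor}, and factoring by linear diffraction was discussed by Clauser and Dowling \cite{CD}. The closest quantum algorithm is that of Zhu et al.\ \cite{Zhu}, who also apply the Lax pair to the NLS equation. They measure the scattering data before the inverse transform, which, as they note, limits the speedup. The closest rigorous classical algorithm is that of Bessonov and Gubkin \cite{BG} for the integrable lattice version of the equation. It takes time nearly linear in $t$.

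Three limitations should be kept in mind. The chirp and the defocusing sign are both used in an essential way. The constants grow rapidly with $\lambda$, and we do not track them. Finally, we do not prove $\mathsf{BQP}$ hardness.

Section~\ref{sec:prelim} collects the facts we need about transfer matrices, scattering data and Schur's recursion. Section~\ref{sec:comp} covers block encodings and states the problem. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_p$ for the $L^p$ norm. The letters $C$ and $c$ without subscripts denote positive constants that may change from line to line. They and the constants in $O(\cdot)$ depend only on $\lambda$ and on the number $\kappa$ introduced below. In the end $\kappa$ will itself depend only on $\lambda$.

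\subsection{Transfer matrices and the Riccati equation}

For an integrable function $q$, the transfer matrix $M_q(x_1,x_2)$ is defined by
\begin{equation}\label{eq:transfer}
 \partial_{x_2}M_q=M_q\,X(q(x_2))\,,\qquad M_q(x_1,x_1)=I\,,\qquad
 X(q)=\begin{pmatrix}0&q\\ \bar q&0\end{pmatrix}.
\end{equation}
It has the form
\[
 M=\begin{pmatrix}\bar a&b\\ \bar b&a\end{pmatrix},\qquad |a|^2-|b|^2=1\,,
\]
and we call $\rat M=b/a$ its \emph{ratio}. As a function of $x_1$, the ratio solves the Riccati equation $w'=\bar qw^2-q$, of which \eqref{eq:transfer} is the M\"obius linearization. We have
\begin{equation}\label{eq:ratio}
 1-|\rat M|^2=|a|^{-2},\qquad \|M\|=\|M^{-1}\|\le2|a|,\qquad
 |\rat M-\rat\tilde M|\le2\|M-\tilde M\|\,.
\end{equation}
Multiplying $q$ by a constant phase multiplies the ratio by the same phase.

\begin{lemma}\label{lem:pert}
The following hold on any interval.
\begin{enumerate}
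\item[(a)] Suppose that the propagators of $Y'=YH$ over all subintervals have norm at most $P$. Adding to $H$ a term of $L^1$ norm $\nu$ changes each of them by at most $P(e^{P\nu}-1)$.
\item[(b)] Let $g$ be bounded and absolutely continuous. Then $M_q(x_1,x_2)=e^{-X(g(x_1))}\,Y\,e^{X(g(x_2))}$, where $Y$ is the propagator from $x_1$ to $x_2$ of
\[
 H=X(q-g')+[X(g),X(q-g'/2)]+O\big(|g|^2(|q|+|g'|)\big)\,.
\]
The implied constant depends only on a bound for $|g|$.
\item[(c)] If the integral of $q$ over every subinterval has modulus at most $\nu$, and $\nu(1+\|q\|_1)\le1$, then $M_q=I+O(\nu(1+\|q\|_1))$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the term of order $k$ in the Dyson series is at most $P^{k+1}\nu^k/k!$. For (b), the matrix $M_qe^{-X(g)}$ has the generator
\[
 e^{X(g)}X(q)e^{-X(g)}-\int_0^1e^{\tau X(g)}X(g')e^{-\tau X(g)}\,d\tau\,,
\]
and we expand this to first order in $g$. For (c), let $g$ be the primitive of $q$ that vanishes at the left endpoint. Then $H=O(\nu|q|)$, and we apply (a).
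\end{proof}

\subsection{Scattering data}

For $u\in L^1(\R)$ and real $\xi$, let $M(x_1,x_2;\xi)$ be the transfer matrix of $q(x)=u(x)e^{i\xi x}$. The \emph{reflection coefficient} of $u$ is $r(\xi)=\rat M(-\infty,\infty;\xi)$. To first order in $u$ it is the Fourier transform $\int u(x)e^{i\xi x}dx$. We write
\[
 \check r(x)=\frac1{2\pi}\int r(\xi)e^{-i\xi x}\,d\xi\,,\qquad
 \|u\|_{1,1}=\|u\|_2+\|u'\|_2+\|xu\|_2\,.
\]
Note that $\|u\|_\infty\le\|u\|_{1,1}$. We use the following standard results.

\begin{theorem}[\cite{ZS,FT,DZ}]\label{thm:ist}
\begin{enumerate}
\item[(a)] If $u\in L^1\cap L^2$, then $-\int\log(1-|r|^2)\,d\xi=2\pi\|u\|_2^2$.
\item[(b)] If $\|u(\cdot,0)\|_{1,1}<\infty$, then $i\partial_tu+\partial_x^2u=2|u|^2u$ has a unique global solution that is continuous in this norm. It conserves the mass $\|u\|_2^2$ and the energy $\|\partial_xu\|_2^2+\|u\|_4^4$, it satisfies $|\frac{d}{dt}\|xu\|_2|\le2\|\partial_xu\|_2$, and its reflection coefficient is $r(\xi,t)=e^{-it\xi^2}r(\xi,0)$.
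\end{enumerate}
\end{theorem}

We call $u$ \emph{$\kappa$-regular} if $1-|r(\xi)|^2\ge1/\kappa$ for all real $\xi$. This property is preserved by the flow. It plays the part that the quantitative Jacobi condition plays in \cite{Krovi}. For $\kappa$-regular $u$, part (a) gives
\begin{equation}\label{eq:plancherel}
 \kappa^{-1}\|u\|_2^2\le\|\check r\|_2^2\le\|u\|_2^2\,.
\end{equation}
The upper bound holds without regularity.

\subsection{Schur's recursion and triangular factorization}

Let $y=(y_0,\dots,y_{N-1})$ have entries in the open unit disk. Its \emph{Schur function} $f=f_0$ is given by the discrete Riccati equation
\begin{equation}\label{eq:schur}
 f_n(z)=\frac{y_n+zf_{n+1}(z)}{1+\bar y_nzf_{n+1}(z)}\,,\qquad f_N=0\,.
\end{equation}
It is analytic with $|f|<1$ on the closed unit disk. By induction, on the unit circle it is the ratio of the entries $(1,2)$ and $(2,2)$ of $\prod_{n=0}^{N-1}(I+X(y_nz^n))$. Write $f=\sum_{k\ge0}c_kz^k$, set $c_k=0$ for $k<0$, and define
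\[
 \mathbf c=(c_0,\dots,c_{N-1})^T,\qquad T=(c_{k-l})_{0\le k,l<N}\,.
\]
Every positive definite matrix has a unique factorization $G=\Gamma D\Gamma^\dagger$ with $D$ diagonal and $\Gamma$ lower triangular with unit diagonal. We call $\Gamma$ the \emph{triangular factor} of $G$. The next lemma is known in substance \cite{KS,NY}. We include a proof to fix the conventions.

\begin{lemma}\label{lem:schur}
The triangular factor $\Gamma$ of $I-TT^\dagger$ satisfies $\Gamma y=\mathbf c$.
\end{lemma}
\begin{proof}
Define power series by $\alpha_0=1$, $\beta_0=f$ and
\[
 \alpha_{n+1}=\alpha_n-\bar y_n\beta_n\,,\qquad z\beta_{n+1}=\beta_n-y_n\alpha_n\,.
\]
By \eqref{eq:schur}, $\beta_n/\alpha_n=f_n$ and $\alpha_n(0)=d_n$, where $d_n=\prod_{j<n}(1-|y_j|^2)$. Let $Z$ be the $N\times N$ lower shift, so that $T=f(Z)$. Put $v_n=\alpha_n(Z)\ket0$ and
\[
 G_n=\alpha_n(Z)\alpha_n(Z)^\dagger-\beta_n(Z)\beta_n(Z)^\dagger .
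\]
Expanding the recursion and then inserting $I=\ket0\bra0+ZZ^\dagger$, we get
\[
 (1-|y_n|^2)G_n=\alpha_{n+1}(Z)\alpha_{n+1}(Z)^\dagger-Z\beta_{n+1}(Z)\beta_{n+1}(Z)^\dagger Z^\dagger
 =v_{n+1}v_{n+1}^\dagger+ZG_{n+1}Z^\dagger .
\]
Since $Z^N=0$, iteration gives $G_0=\sum_{n<N}d_{n+1}\ell_n\ell_n^\dagger$ with $\ell_n=Z^nv_{n+1}/d_{n+1}$. The first nonzero entry of $\ell_n$ is a $1$ in position $n$, so the $\ell_n$ are the columns of $\Gamma$. The recursion also gives
\[
 \beta_n/d_n=(y_n\alpha_{n+1}+z\beta_{n+1})/d_{n+1}\,,
\]
which telescopes to $\mathbf c=\sum_{n<N}y_n\ell_n$.
\end{proof}

The triangular factor is stable up to a logarithm of the dimension (compare \cite{EM}).

\begin{lemma}\label{lem:chol}
Let $N\ge2$ be a power of two. Let $T$ and $\tilde T$ be any $N\times N$ matrices whose squared norms are at most $1-1/(4\kappa)$. Let $\Gamma$ and $\tilde\Gamma$ be the triangular factors of $G=I-TT^\dagger$ and $\tilde G=I-\tilde T\tilde T^\dagger$. Then $\|\Gamma^{\pm1}\|\le C$, and for all vectors $\mathbf c$ and $\tilde{\mathbf c}$,
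\[
 \|\Gamma^{-1}\mathbf c-\tilde\Gamma^{-1}\tilde{\mathbf c}\|
 \le C\big(\|\mathbf c-\tilde{\mathbf c}\|+\|T-\tilde T\|\,\|\mathbf c\|\log N\big)\,.
\]
\end{lemma}
\begin{proof}
Consider the factorizations along the segment from $G$ to $\tilde G$. The singular values of $\Gamma D^{1/2}$ lie in $[(4\kappa)^{-1/2},1]$. So do its eigenvalues, which are the entries of $D^{1/2}$. This bounds $D^{\pm1}$ and $\Gamma^{\pm1}$. Differentiating the factorization shows that $\Gamma^{-1}\dot\Gamma D$ is the strictly lower triangular part of $\Gamma^{-1}\dot G(\Gamma^\dagger)^{-1}$. By repeated halving, the strictly lower triangular part of a matrix is a sum of $\log_2N$ matrices, each made of submatrices with disjoint rows and disjoint columns. Taking this part therefore increases the norm by a factor of at most $\log_2N$. Hence the derivative of $\Gamma^{-1}$ has norm at most $C\|G-\tilde G\|\log N$, and $\|G-\tilde G\|\le2\|T-\tilde T\|$.
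\end{proof}

\section{Computational preliminaries and problem statement}\label{sec:comp}

\subsection{Block encoding}

A unitary $U$ \emph{block-encodes} $B$ with normalization $\alpha$ and error $\epsilon$ if
\[
 \|B-\alpha(\bra0\otimes I)U(\ket0\otimes I)\|\le\epsilon\,.
\]
A vector is treated as a matrix with one column. Sums and products of block-encoded matrices can be block-encoded with one use of each input, and the normalizations add and multiply, respectively. We also need two consequences of singular value transformation.

\begin{lemma}[\cite{GSLW}]\label{lem:qsvt}
Suppose that $B$ is block-encoded with normalization $O(1)$ and that its nonzero singular values are at least a positive constant. With $\polylog(1/\epsilon)$ uses of this encoding, one can block-encode to error $\epsilon$
\begin{enumerate}
\item[(a)] the reflection about the range of $B$, with normalization $1$;
\item[(b)] the matrices $B^{1/2}$ and $B^{-1/2}$, with normalization $O(1)$, if $B$ is positive definite.
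\end{enumerate}
The number of other gates is polynomial in $\log(1/\epsilon)$ and the number of qubits. It is enough that the input encoding have error at most a fixed polynomial in $\epsilon$.
\end{lemma}

The following tool applies the inverse of a triangular factor. It finds an index one bit at a time, as in coherent eigenvalue estimation \cite{Rall}.

\begin{lemma}\label{lem:tri}
Let $N=2^n$, and let $G$ be an $N\times N$ matrix with $I/(4\kappa)\le G\le I$ that is block-encoded with normalization $O(1)$. Then the inverse of its triangular factor can be block-encoded with normalization $O(1)$ and error $\epsilon$, with $n\polylog(n/\epsilon)$ uses of the encoding of $G$. The number of other gates is polynomial in $\log(1/\epsilon)$ and the number of qubits.
\end{lemma}
\begin{proof}
Let $B=G^{1/2}$ and define the unitary $Q$ by $B=QD^{1/2}\Gamma^\dagger$. Its columns $\ket{Q_j}$ are the Gram--Schmidt orthonormalization of the columns of $B$. Since $BQ=\Gamma D^{1/2}$, we have
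\[
 \Gamma^{-1}=D^{1/2}Q^\dagger B^{-1},\qquad \bra jB\ket{Q_j}=D_{jj}^{1/2}\,.
\]
Let $\Pi_k$ project onto the first $k$ coordinates. The range of $B\Pi_k$ is spanned by the $\ket{Q_j}$ with $j<k$, and its nonzero singular values are at least $(4\kappa)^{-1/2}$. Apply Lemma~\ref{lem:qsvt}(a) to $\sum_k\ket k\bra k\otimes B\Pi_k$, and place the controlled reflection between two Hadamard gates. The result is a unitary test that, given $k$ and $\ket{Q_j}$, flips a target bit exactly when $j\ge k$.

Use this test $n$ times, each time computing $k$ from the bits already found. This binary search maps $\ket{Q_j}\ket0$ to $\ket{Q_j}\ket j$. Every test has normalization $1$, so the search does too. Next apply $B$ to the first register, add $j$ to it bitwise, and project it onto $\ket0$. Altogether $\ket{Q_j}$ is mapped to $D_{jj}^{1/2}\ket j$, so we have encoded $D^{1/2}Q^\dagger$ with normalization $O(1)$. Multiplying by $B^{-1}$ gives $\Gamma^{-1}$. The errors add, so error $c\epsilon/n$ in each factor suffices.
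\end{proof}

\subsection{Problem statement}

\begin{definition}
For $\lambda>0$ and $L\ge2$, let $\cA(\lambda,L)$ be the set of $C^2$ functions $A:\R\to\mathbb C$ that vanish outside $[-L,L]$ and satisfy $|A|,|A'|,|A''|\le\lambda$.
\end{definition}

\begin{problem}\label{prb:main}
Fix $\lambda>0$. The input consists of $L\ge2$, a time $t$, an accuracy $\epsilon\in(0,1)$, a resolution $\delta\le1$ that is a power of two, and an oracle that evaluates a profile $A\in\cA(\lambda,L)$ to the requested number of bits. Let $u$ solve \eqref{eq:nls}.
\begin{enumerate}
\item \emph{Estimation.} Given a membership oracle for a union $S$ of cells $[j\delta,(j+1)\delta)$, output $L^{-1}\int_S|u(x,t)|^2dx$ to additive error $\epsilon$, with probability at least $2/3$.
\item \emph{Sampling.} Given the promise $\|A\|_2^2\ge\epsilon L$, sample a cell from the density $|u(x,t)|^2/\|A\|_2^2$, to within total variation distance $\epsilon$.
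\end{enumerate}
In the \emph{explicit version}, the oracles are given as Boolean circuits, and their sizes count towards the input length.
\end{problem}

The total mass is at most $2\lambda^2L$, so $L$ is the natural scale for the error.

\section{Quantum algorithm for the nonlinear Schr\"odinger equation}\label{sec:alg}

\subsection{The direct problem}

For $A\in\cA(\lambda,L)$ and real $\xi$, put
\[
 q_\xi(s)=A(2\xi+s)e^{-is^2/4},\qquad \rho(\xi)=\rat M_{q_\xi}(-\infty,\infty)\,.
\]
Since $\xi x-x^2/4=\xi^2-(x-2\xi)^2/4$, Theorem~\ref{thm:ist} shows that the solution of \eqref{eq:nls} has the reflection coefficient
\begin{equation}\label{eq:r}
 r(\xi,t)=e^{i(1-t)\xi^2}\rho(\xi)\,.
\end{equation}
For $W\ge1$, define the contributions of the resonant zone and of the far zone by
\[
 \rho_W(\xi)=\rat M_{q_\xi}(-W,W)\,,\qquad
 \Theta_W(\xi)=-4\int_W^\infty|A(2\xi-s)|^2\,\frac{ds}s\,.
\]

\begin{lemma}\label{lem:direct}
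The following hold with constants that depend only on $\lambda$.
\begin{enumerate}
\item[(a)] $\|M_{q_\xi}(s_1,s_2)\|\le C$ for all $\xi$, $s_1$ and $s_2$. In particular, there is $\kappa=\kappa(\lambda)$ such that $u(\cdot,t)$ is $\kappa$-regular for all $t$.
\item[(b)] $|\rho(\xi)-e^{i\Theta_W(\xi)}\rho_W(\xi)|\le C/W$.
\item[(c)] $|\rho(\xi)|\le C/|\xi|$ for $|\xi|\ge L$.
\item[(d)] If two profiles in $\cA(\lambda,L)$ differ by at most $\nu$ everywhere, then their functions $\rho$ differ by at most $C(\sqrt\nu+\nu\log L)$ everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $B(s)=A(2\xi+s)$. For $|s|\ge1$ let
\[
 g(s)=\Big(\frac{2iB}{s}+\frac{4B'}{s^2}\Big)e^{-is^2/4},\qquad\text{so that}\qquad
 g'-q_\xi=\Big(\frac{4B''-2iB}{s^2}-\frac{8B'}{s^3}\Big)e^{-is^2/4}.
\]
Thus $g=O(1/|s|)$ and $g'-q_\xi=O(s^{-2})$. Using $[X(g),X(q)]=2i\im(g\bar q)\diag(1,-1)$, we find that the generator in Lemma~\ref{lem:pert}(b) is
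\[
 H=\frac{2i|B|^2}{s}\diag(1,-1)+O(s^{-2})\,.
\]
The first term has unitary propagators, and the second has $L^1$ norm $O(1/W)$ on $|s|\ge W$. By Lemma~\ref{lem:pert}(a), on any interval contained in $|s|\ge W$,
\begin{equation}\label{eq:far}
 M_{q_\xi}(s_1,s_2)=\diag(e^{i\Psi},e^{-i\Psi})+O(1/W)\,,\qquad
 \Psi=\int_{s_1}^{s_2}\frac{2|B(s)|^2}{s}\,ds\,.
\end{equation}

To prove (a), cut the interval at $s=\pm1$. The outer pieces are bounded by \eqref{eq:far}, and the middle piece has norm at most $e^{2\lambda}$. Regularity follows from \eqref{eq:ratio} and \eqref{eq:r}.

To prove (b), cut the line at $\pm W$ and apply \eqref{eq:far} to the outer pieces. By (a), the total error is $O(1/W)$. The diagonal factor on the right does not change the ratio. The one on the left multiplies it by $e^{2i\Psi}=e^{i\Theta_W}$.

Part (c) is (b) with $W=2|\xi|-L$, for which $\rho_W(\xi)=0$. For (d), use (b) with $W=\max(1,\nu^{-1/2})$. By (a) and Lemma~\ref{lem:pert}(a), $\rho_W$ changes by $O(W\nu)$. The integrand of $\Theta_W$ is supported in an interval of length at most $2L$ inside $[1,\infty)$, so $\Theta_W$ changes by $O(\nu\log L)$.
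\end{proof}

\begin{remark}
The nonlinear effects here are large. The phase $\Theta_1$ can be of order $\lambda^2\log L$. Also, $|\rho|<1$ however large the profile is, whereas the first order approximation to $\rho$ is proportional to the profile.
\end{remark}

\subsection{Discretization of the inverse problem}

We now relate a $\kappa$-regular function to a finite Schur recursion. The $L^1$ norm of $u$ may be exponentially large. Gronwall's inequality would then require a doubly exponential number of grid points, so we use Lemma~\ref{lem:partial} of Appendix~\ref{app} instead.

Let $R$ be a power of two, and put $h=R^{-24}$, $N=2R/h$ and $x_n=-R+nh$. For $0\le n<N$ define
\begin{equation}\label{eq:y}
 \mu_n=\int_{x_n}^{x_{n+1}}u(x)\,dx\,,\qquad y_n=\mu_n\frac{\tanh|\mu_n|}{|\mu_n|}\,,
\end{equation}
with $y_n=0$ if $\mu_n=0$. Let $u_h$ be the step function equal to $y_n/h$ on $[x_n,x_{n+1})$ and to zero outside $[-R,R)$. Note that $\|y\|=\sqrt h\,\|u_h\|_2\le\sqrt h\,\|u\|_2$.

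\begin{lemma}\label{lem:disc}
There is a constant $C_0=C_0(\kappa)$ with the following property. Let $u$ be $\kappa$-regular with $\|u\|_{1,1}\le\Lambda$, where $\Lambda\ge2$, and let $R\ge C_0\Lambda^4$. Let $f$ be the Schur function of $y$. Then $\|u_h-u\|_2\le C\Lambda/R$, and the function
\[
 f(e^{ih\xi})-e^{iR\xi}r(\xi)\,,\qquad|\xi|\le\pi/h\,,
\]
has both $L^\infty$ norm and $L^2$ norm at most $C\Lambda^2R^{-1/2}$. Moreover, $1-|f|^2\ge1/(2\kappa)$ on the unit circle.
\end{lemma}
\begin{proof}
Truncating $u$ to $[-R,R]$, averaging over cells and replacing $\mu_n$ by $y_n$ change it in $L^2$ by at most $\Lambda/R$, $h\Lambda$ and $h^2\Lambda^3$, respectively. This proves the first claim. We compare the reflection coefficients in two steps.

\emph{Truncation.} Let $u_-$, $u_R$ and $u_+$ be the restrictions of $u$ to $x<-R$, $|x|\le R$ and $x>R$, and use the same subscripts for their scattering data. Then $\|u_\pm\|_1\le\nu:=\Lambda R^{-1/2}$ and $\|u_\pm\|_2\le\Lambda/R$. We have $M=M_-M_RM_+$, with $M_\pm=I+O(\nu)$ and $\|M\|\le2\sqrt\kappa$. Hence $\|M_R\|\le C$. Multiplying out gives
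\[
 a-a_R=O(\nu)\,,\qquad b-b_R=O(\nu|b_R|+|b_-|+|b_+|)\,,
\]
and therefore $|r-r_R|\le C(\nu|r_R|+|r_-|+|r_+|)$. This is $O(\nu)$ pointwise. By the upper bound in \eqref{eq:plancherel}, it is $O(\nu\Lambda)$ in $L^2$.

\emph{Sampling.} On $[-R,R]$ let $q=ue^{i\xi x}$, and let $\tilde q$ be the step function equal to $\mu_ne^{i\xi x_n}/h$ on $[x_n,x_{n+1})$. We have $e^{X(\mu_n\zeta)}=\cosh|\mu_n|\,(I+X(y_n\zeta))$ for $|\zeta|=1$. So the ratio of $M_{\tilde q}(-R,R)$ is exactly $e^{-iR\xi}f(e^{ih\xi})$. The $L^1$ norms of $u$ and $u'$ on $[-R,R]$ are $O(R)$, and hence
\[
 \|q-\tilde q\|_1\le ChR(1+|\xi|)\,.
\]
By Lemma~\ref{lem:partial}, the transfer matrices of $q$ over all subintervals have norm $O(R^2)$. For $|\xi|\le h^{-1/2}$, Lemma~\ref{lem:pert}(a) now gives $\|M_q-M_{\tilde q}\|\le CR^5h^{1/2}$.

For $h^{-1/2}\le|\xi|\le\pi/h$, the integrals of $q$ and $\tilde q$ over subintervals are $O(R/|\xi|)$. For $q$ this follows from integration by parts. For $\tilde q$ it follows from summation by parts, using $|\mu_n|\le h\Lambda$, $\sum_n|\mu_{n+1}-\mu_n|\le ChR$ and $|e^{ih\xi}-1|\ge2h|\xi|/\pi$. By Lemma~\ref{lem:pert}(c), both transfer matrices are $I+O(R^2/|\xi|)$.

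The two ratios thus differ by at most $CR^5\min(h^{1/2},1/|\xi|)$. This is $O(R^5h^{1/4})=O(1/R)$ in both norms, which proves the second claim. The last claim follows when $C_0$ is large enough.
\end{proof}

We record two consequences for use in Section~\ref{sec:hard}. The first is a stability estimate. The second says that $u$ and $\check r$ accumulate mass at comparable rates from left to right.

\begin{corollary}\label{cor:stab}
Let $u$ and $\tilde u$ be $\kappa$-regular with $\|u\|_{1,1},\|\tilde u\|_{1,1}\le\Lambda$, where $\Lambda\ge2$, and let $r$ and $\tilde r$ be their reflection coefficients. Then
\begin{equation}\label{eq:stab}
 \|u-\tilde u\|_2\le C\big(\|r-\tilde r\|_2+\|r-\tilde r\|_\infty\|u\|_2\log\Lambda+1\big)\,,
\end{equation}
and for every $x_*\in\R$,
\begin{equation}\label{eq:causal}
 C^{-1}\int_{-\infty}^{x_*}|\check r|^2\,dx\le\int_{-\infty}^{x_*}|u|^2\,dx\le C\int_{-\infty}^{x_*}|\check r|^2\,dx\,.
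\end{equation}
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:disc} to both functions with $R$ of order $\Lambda^8$, so that its errors are $O(\Lambda^{-2})$. The norm of a Toeplitz matrix is at most the supremum of its symbol. Together with Bessel's inequality, this gives
\[
 \|T-\tilde T\|\le\|r-\tilde r\|_\infty+C\Lambda^{-2},\qquad
 \|\mathbf c-\tilde{\mathbf c}\|\le\sqrt h\,(\|r-\tilde r\|_2+C\Lambda^{-2})\,.
\]
Also $\|\mathbf c\|=\|\Gamma y\|\le C\sqrt h\|u\|_2$. Now \eqref{eq:stab} follows from Lemmas~\ref{lem:schur} and~\ref{lem:chol}.

For \eqref{eq:causal}, note that $\Gamma$ and $\Gamma^{-1}$ are lower triangular and have norm at most $C$. So the sums of $|y_n|^2/h$ and of $|c_n|^2/h$ over the indices with $x_n<x_*$ agree up to a constant factor that does not depend on $R$. Let $R\to\infty$. The first sum tends to the integral of $|u|^2$. In the second, Lemma~\ref{lem:disc} allows us to replace $c_n$ by $\frac h{2\pi}\int_{-\pi/h}^{\pi/h}r(\xi)e^{-i\xi x_n}d\xi$. If $r$ is smooth and compactly supported, the result is a Riemann sum for the integral of $|\check r|^2$. The convergence extends to all $r\in L^2$ by Bessel's inequality and density.
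\end{proof}

\subsection{The algorithm}

The energy of the initial condition is $O(L^3)$. By Theorem~\ref{thm:ist}, $\|u(\cdot,t)\|_{1,1}\le\Lambda$ with $\Lambda=CL^2(1+|t|)$. Fix a small constant $\eta_0$ and then a large constant $C_1$. Let $R$ be the least power of two above $C_1(\Lambda/\epsilon)^5/\delta$, define $h$ and $N$ as before, and set
\[
 \eta=\frac{\eta_0\epsilon^2}{\log N}\,,\qquad W=\frac1\eta\,,\qquad\Xi=\frac L\eta\,.
\]
For large $C_1$, Lemma~\ref{lem:disc} applies, $\Lambda^2R^{-1/2}\le\eta$ and $\Xi<\pi/h$. Moreover,
\[
 \log N=O\big(\log(L(2+|t|)/\epsilon\delta)\big)\,.
\]
We use the $N^4$ angles $\theta_j=2\pi j/N^4$ in $[-\pi,\pi)$ and the frequencies $\xi_j=\theta_j/h$. The algorithm has four steps.

\begin{enumerate}
\item \emph{Direct scattering.} Build a classical circuit that computes $\tilde\rho(\xi_j)$ for $|\xi_j|\le\Xi$, with $|\tilde\rho|\le1$ and $|\tilde\rho-\rho|\le C\eta$. By Lemma~\ref{lem:direct}(b), it is enough to compute $\rho_W$ and $\Theta_W$ to error $O(\eta)$.

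For $\rho_W$, replace $q_\xi$ on $[-W,W]$ by a step function with steps of length about $\eta^3$, and multiply the $O(\eta^{-4})$ resulting matrices. Since $q_\xi'=O(W)$ there, the $L^1$ error is $O(\eta)$. By Lemmas~\ref{lem:direct}(a) and~\ref{lem:pert}(a), so is the error in $\rho_W$.

For $\Theta_W$, only $s\in[W,3\Xi]$ contributes. Draw points $s$ from this interval with $\log s$ uniform, and average $-4\log(3\Xi/W)|A(2\xi-s)|^2$. By Hoeffding's inequality and a union bound, $O(\eta^{-2}\log^3N)$ points give error at most $\eta$ at all the frequencies $\xi_j$ simultaneously, except with probability $1/N$. The points are drawn once and then fixed, so $\tilde\rho$ is a deterministic function and can be evaluated in superposition.

\item \emph{Time evolution.} Set
\[
 \tilde f_j=e^{iR\xi_j}\,e^{i(1-t)\xi_j^2}\,\tilde\rho(\xi_j)\quad\text{if }|\xi_j|\le\Xi\,,\qquad
 \tilde f_j=0\quad\text{otherwise.}
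\]

\item \emph{Block encoding.} Define
\[
 \tilde c_k=N^{-4}\sum_j\tilde f_je^{-ik\theta_j},\qquad
 \tilde{\mathbf c}=(\tilde c_k)_{0\le k<N}\,,\qquad \tilde T=(\tilde c_{k-l})_{0\le k,l<N}\,.
\]
The matrix $\tilde T$ is a corner of the circulant matrix with eigenvalues $\tilde f_j$. Two quantum Fourier transforms and a controlled rotation encode it with normalization $1$. To encode $\tilde{\mathbf c}$, prepare the uniform superposition over the $j$ with $|\xi_j|\le\Xi$, multiply by $\tilde f_j$, apply the Fourier transform and flag $0\le k<N$. The normalization is the square root of the fraction of such $j$, which is $O(\sqrt{h\Xi})$.

\item \emph{Inverse scattering.} Let $\tilde\Gamma$ be the triangular factor of $I-\tilde T\tilde T^\dagger$. Use Lemma~\ref{lem:tri} to block-encode $\tilde y=\tilde\Gamma^{-1}\tilde{\mathbf c}$, with a known normalization $\alpha=O(\sqrt{hL/\eta})$.
\end{enumerate}

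We carry out the arithmetic and the block encodings to error $N^{-C}$, for a large constant $C$. This costs a factor $\polylog N$ and does not affect the estimates below.

\subsubsection{Solution error}

\begin{lemma}\label{lem:error}
Suppose that the sampling in Step 1 succeeds. Then $\|\tilde T\|^2\le1-1/(4\kappa)$, so that Lemma~\ref{lem:tri} applies in Step 4. The step function $\tilde u$ with values $\tilde y_n/h$ satisfies
\[
 \|\tilde u-u(\cdot,t)\|_2\le C\sqrt{\eta_0}\,\epsilon\sqrt L\,.
\]
\end{lemma}
\begin{proof}
Let $y$, $f$, $\mathbf c$ and $T$ belong to $u(\cdot,t)$ as in Lemma~\ref{lem:disc}. Define $c_k^\sharp$, $\mathbf c^\sharp$ and $T^\sharp$ as in Step 3, but with $f(e^{i\theta_j})$ in place of $\tilde f_j$.

We can write $f=b/a$, where $a$ and $b$ are polynomials of degree less than $N$ with $|a|^2-|b|^2=1$ on the unit circle. There $1\le|a|^2\le2\kappa$, so Bernstein's inequality gives $|f'|\le CN$. For $|k|<N$, the number $c_k^\sharp$ is therefore a Riemann sum for $c_k$ with error $O(N^{-3})$. Hence $\|T^\sharp-T\|$ and $\|\mathbf c^\sharp-\mathbf c\|$ are $O(N^{-2})$.

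Next, $|\tilde f_j-f(e^{i\theta_j})|\le C\eta$ for every $j$. For $|\xi_j|\le\Xi$ this follows from Step 1, \eqref{eq:r} and Lemma~\ref{lem:disc}. For $|\xi_j|>\Xi$ it follows from Lemmas~\ref{lem:direct}(c) and~\ref{lem:disc}. Thus $\|\tilde T-T\|\le C\eta$, which gives the first claim when $\eta_0$ is small.

For the vectors, use Parseval's identity, and compare the sum over $|\xi_j|>\Xi$ with an integral:
\[
 \|\tilde{\mathbf c}-\mathbf c^\sharp\|^2\le Ch\Xi\eta^2+h\int_{\Xi<|\xi|\le\pi/h}|f(e^{ih\xi})|^2\,d\xi+CN^{-3}\le Ch\eta L\,.
\]
Here the integral is $O(\eta^2+1/\Xi)$, by the same two lemmas. Since $\|\mathbf c\|\le C\sqrt{hL}$, Lemmas~\ref{lem:schur} and~\ref{lem:chol} give
\[
 \|\tilde y-y\|\le C\sqrt{hL}\,(\sqrt\eta+\eta\log N)\le C\sqrt{\eta_0}\,\epsilon\sqrt{hL}\,.
\]
Finally, $\|\tilde u-u_h\|_2=\|\tilde y-y\|/\sqrt h$ and $\|u_h-u(\cdot,t)\|_2\le C\eta$.
\end{proof}

\subsubsection{Main result}

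\begin{theorem}\label{thm:main}
For every fixed $\lambda>0$, there is a quantum algorithm that solves both parts of Problem~\ref{prb:main}, for all profiles in $\cA(\lambda,L)$ and all times $t$, with query and gate complexity
\[
 \poly\Big(\log L,\ \log(2+|t|),\ \log\frac1\delta,\ \frac1\epsilon\Big).
\]
The classical preprocessing time obeys the same bound.
\end{theorem}
\begin{proof}
One evaluation of $\tilde f_j$ costs $\poly(1/\eta,\log N)$ gates and queries, and Step 4 uses $\polylog N$ evaluations. So the circuit that encodes $\tilde y$ has the stated size.

Since $h$ divides $\delta$, each cell of length $h$ lies either inside $S$ or outside it. Run the circuit and measure. The probability that the ancillas are zero and the cell lies in $S$ is
\[
 \alpha^{-2}\sum_{x_n\in S}|\tilde y_n|^2=\frac{hL}{\alpha^2}\cdot\frac1L\int_S|\tilde u|^2\,dx\,.
\]
We have $\|u\|_2=O(\sqrt L)$. By Lemma~\ref{lem:error}, for small $\eta_0$ the last factor is within $\epsilon/2$ of the desired value. Since $\alpha^2/(hL)=O(1/\eta)$, it can be estimated to error $\epsilon/2$ from $O(1/(\eta\epsilon)^2)$ runs.

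For sampling, run the algorithm with $\epsilon^2$ in place of $\epsilon$. By the promise and conservation of mass, $\|\tilde u-u\|_2\le C\sqrt{\eta_0}\,\epsilon\|u\|_2$. The ancillas are zero with probability $\Omega(\eta\epsilon)$, so polynomially many runs produce this outcome except with probability $\epsilon/4$. The remaining state is $\tilde y/\|\tilde y\|$. Measuring it samples a cell from the density proportional to $|\tilde u|^2$, which is within distance $\epsilon/2$ of the target for small $\eta_0$. The failure probability of Step 1 is at most $1/N\le\epsilon/4$.
\end{proof}

\section{Hardness of classical simulation}\label{sec:hard}

For the linear equation, a lens turns a periodic profile into sharp spots whose positions reveal the period. We show that this remains true for \eqref{eq:nls} at every amplitude, although we have no formula for the intensities of the spots.

\subsection{Nonlinear diffraction from a periodic profile}

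Let $\psi(s)=(1-s^2)^3$ for $|s|\le1$ and $\psi(s)=0$ otherwise. Given an integer $K$ and signs $\chi_j=\pm1$ for $j\in\Z$, define
\begin{equation}\label{eq:hardprofile}
 A(x)=\lambda\,\psi(x/L)\,e^{i\Phi(x)},\qquad
 \Phi(x)=\frac1{\sqrt K}\sum_j\chi_j\,\psi\Big(\frac{x-j}K\Big).
\end{equation}
At most $2K$ terms are nonzero at any $x$. Thus $|\Phi'|$ and $|\Phi''|$ are $O(K^{-1/2})$, and $A\in\cA(\lambda,L)$ once $K$ and $L$ exceed an absolute constant. In particular, the constants of Section~\ref{sec:alg} do not depend on $K$.

We call a random sequence $\chi$ \emph{admissible with period $p$} if it is $p$-periodic, the signs in one period are uniform and $4K$-wise independent, and $\chi$ has the same distribution as $-\chi$.

\begin{lemma}\label{lem:spots}
For every $\lambda>0$ there are constants $K$ and $\gamma>0$ such that the following hold for all large integers $m$. Let $L=m^5$ and $100K\le p\le m$, let $\chi$ be admissible with period $p$, and let $u=u(\cdot,1)$.
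\begin{enumerate}
\item[(a)] For every realization of $\chi$, the mass of $u$ at distance more than $m^{-2}$ from the lattice $(4\pi/p)\Z$ is $O(m^4\log^2m)=o(L)$.
\item[(b)] With probability at least $1/12$, the mass of $u$ within distance $m^{-2}$ of the points $4\pi k/p$ with $-p<k<0$ is at least $\gamma L$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:r}, the reflection coefficient of $u$ is $\rho$.

(a) Replacing $A$ by $A(\cdot+p)$ replaces $\rho$ by $\rho(\cdot+p/2)$. The two profiles lie in $\cA(\lambda,2L)$, and they differ by $O(p/L)$ because $\Phi$ has period $p$. By parts (c) and (d) of Lemma~\ref{lem:direct},
\begin{equation}\label{eq:shift}
 \|\rho(\cdot+p/2)-\rho\|_\infty\le C\sqrt{p/L}\,,\qquad\|\rho(\cdot+p/2)-\rho\|_2\le C\sqrt p\,.
\end{equation}
But $\rho(\cdot+p/2)$ is also the reflection coefficient of $e^{ipx/2}u$. Applying \eqref{eq:stab} with $\Lambda=\poly(m)$ gives
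\[
 \|(e^{ipx/2}-1)u\|_2\le C\sqrt p\,\log m\,.
\]
At distance more than $m^{-2}$ from the lattice we have $|e^{ipx/2}-1|\ge p/(\pi m^2)$. This proves (a).

(b) We first locate the mass of $\check\rho$, and then transfer the conclusion to $u$ by \eqref{eq:causal}.

\emph{The unmodulated profile.} Let $\rho^0$ belong to $A^0(x)=\lambda\psi(x/L)$. For this profile, the bounds \eqref{eq:shift} hold for every shift $\tau/2$ with $0\le\tau\le p$. By Plancherel's theorem,
\[
 \int|e^{i\tau x/2}-1|^2\,|\check\rho^0(x)|^2\,dx\le Cp\,.
\]
For $|x|\ge2\pi/p$, the average of $|e^{i\tau x/2}-1|^2$ over $\tau\in[0,p]$ is at least $1$. So the restriction $v$ of $\check\rho^0$ to $|x|<2\pi/p$ satisfies $\|\check\rho^0-v\|_2^2\le Cp$. By \eqref{eq:plancherel}, $cL\le\|v\|_2^2\le CL$.

\emph{The modulation.} The profiles $A$ and $A^0$ have the same modulus, and hence the same $\Theta_W$. For $|s|\le W$ we have
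\[
 A(2\xi+s)=e^{i\Phi(2\xi)}A^0(2\xi+s)+O(WK^{-1/2})\,.
\]
Take $W=K^{1/6}$. Lemma~\ref{lem:pert}(a) and parts (a) and (b) of Lemma~\ref{lem:direct} give
\[
 \rho(\xi)=e^{i\Phi(2\xi)}\rho^0(\xi)+O(K^{-1/6})\,.
\]
We use this for $|\xi|\le L$ and Lemma~\ref{lem:direct}(c) for $|\xi|>L$. With the Fourier series $e^{i\Phi(x)}=\sum_k\omega_ke^{2\pi ikx/p}$, we obtain
\begin{equation}\label{eq:comb}
 \Big\|\check\rho-\sum_k\omega_k\,v(\cdot-4\pi k/p)\Big\|_2\le\big(CK^{-1/6}+o(1)\big)\sqrt L\,.
\end{equation}
The translates of $v$ in this sum have disjoint supports.

\emph{The Fourier coefficients.} We have $\sum_k|\omega_k|^2=1$ and $\sum_k(2\pi k/p)^2|\omega_k|^2\le\|\Phi'\|_\infty^2$. Hence
\begin{equation}\label{eq:high}
 \sum_{|k|\ge p/3}|\omega_k|^2\le C/K\,.
\end{equation}
Since $\int\psi^2>1/2$, for large $K$ we have $K^{-1}\sum_j\psi((x-j)/K)^2\ge1/2$ for all $x$. If $x$ and $x'$ are more than $2K$ apart modulo $p$, then $\Phi(x)$ and $\Phi(x')$ involve disjoint sets of at most $2K$ signs each. Independence and the bound $\cos s\le e^{-s^2/2}$ for $|s|\le1$ then give $\mathbb E\,e^{i\Phi(x)-i\Phi(x')}\le e^{-1/2}$. Averaging over $x$ and $x'$,
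\[
 \mathbb E|\omega_0|^2\le e^{-1/2}+4K/p\le2/3\,.
\]
Changing $\chi$ to $-\chi$ exchanges $|\omega_k|$ and $|\omega_{-k}|$. So the random variable $\sum_{k<0}|\omega_k|^2$, which lies in $[0,1]$, has mean at least $1/6$. With probability at least $1/12$, therefore,
\begin{equation}\label{eq:neg}
 \sum_{k<0}|\omega_k|^2\ge1/12\,.
\end{equation}

\emph{Conclusion.} Assume \eqref{eq:neg}. In \eqref{eq:comb}, the translates with $k<0$ lie to the left of $-2\pi/p$, and only those with $k\le-p/3$ reach to the left of $-2\pi$. By \eqref{eq:causal}, \eqref{eq:high} and \eqref{eq:neg},
\begin{align*}
 \|u\|_{L^2(-\infty,-2\pi/p)}&\ge\big(c-CK^{-1/6}-o(1)\big)\sqrt L\,,\\
 \|u\|_{L^2(-\infty,-2\pi)}&\le\big(CK^{-1/6}+o(1)\big)\sqrt L\,.
\end{align*}
If $K$ is a large enough constant, the mass in $(-2\pi,-2\pi/p)$ is at least $2\gamma L$ for some constant $\gamma>0$. By (a), all but $o(L)$ of this mass is within $m^{-2}$ of a lattice point. Every lattice point that is this close to the interval has $-p<k<0$.
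\end{proof}

\subsection{Lower bounds}

A \emph{safe prime} is a prime of the form $2P+1$ with $P$ prime.

\begin{theorem}\label{thm:hard}
For every $\lambda>0$ there is a constant $\epsilon_0>0$ for which the following hold. Consider Problem~\ref{prb:main} with $\epsilon=\epsilon_0$, $t=1$, $L=m^5$ for a large integer $m$, $\delta=\Theta(m^{-2})$, and profiles of the form \eqref{eq:hardprofile}.
\begin{enumerate}
\item[(a)] Every randomized classical algorithm for estimation or for sampling makes $\Omega(L^{1/10}/\log^2L)$ queries to $A$ in the worst case.
\item[(b)] If the explicit version of estimation has a randomized polynomial-time algorithm, then so does factoring a product of two distinct safe primes.
\item[(c)] If the explicit version of sampling has a randomized polynomial-time algorithm, then so does factoring an arbitrary integer.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $K$ and $\gamma$ from Lemma~\ref{lem:spots}, and let $\epsilon_0=\min\{\gamma/3,\ \gamma/(4\lambda^2),\ \lambda^2/2\}$. The promise for sampling then holds. Let $\delta$ be the largest power of two that is at most $m^{-2}$.

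To a cell with left endpoint $x$ we assign a \emph{denominator} $d$ as follows. Compute $x/4\pi$ to error $m^{-3}$, find the nearest reduced fraction with denominator at most $m$, and let $d$ be its denominator. Continued fractions do this in time $\polylog m$. Distinct fractions of this kind are at least $m^{-2}$ apart. So a cell that comes within $m^{-2}$ of $4\pi k/p$ has $d=p/\gcd(k,p)$. On the event in Lemma~\ref{lem:spots}(b), the cells for which $d$ is a divisor of $p$ greater than $1$ carry mass at least $\gamma L$. A sampler then returns such a cell with probability at least $\gamma/(4\lambda^2)$.

(a) Choose a prime $p$ uniformly from $[m/2,m]$, and choose $\chi$ uniformly among the $p$-periodic sequences. One sample reveals $p$ with constant probability. For estimation, let $S_i$ be the union of the cells for which $d>1$ and the $i$th bit of $d$ is $1$. On the event in Lemma~\ref{lem:spots}(b), the mass in $S_i$ is at least $\gamma L$ if the $i$th bit of $p$ is $1$, and it is $o(L)$ otherwise. So $O(\log m\log\log m)$ runs of an estimator reveal $p$ with constant probability.

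A query to $A$ can be answered with at most $2K$ queries to signs $\chi_j$ with $|j|\le L+K$. It remains to bound the probability of finding $p$ from $Q$ such queries, which we do by a collision argument (compare \cite{Cleve}). Suppose first that distinct indices receive independent signs. Then the queries and the output are independent of $p$. This experiment can be coupled to the true one so that they agree until two distinct queried indices are congruent modulo $p$. For large $m$, a nonzero integer of size at most $3m^5$ has at most five prime factors in $[m/2,m]$. There are $\Omega(m/\log m)$ primes in this range. The success probability is therefore $O((1+Q^2)\log m/m)$, which forces $Q=\Omega(\sqrt{m/\log m})$. Dividing by the number of runs proves (a).

For the remaining parts, let $m$ be the integer to be factored and let $g$ be a unit modulo $m$ of order $p$. Identify residues modulo $m$ with elements of a field of characteristic two and size $O(m)$. Choose a random polynomial of degree less than $4K$ over this field, and let $\chi_j$ be the sign given by the first bit of its value at $g^j\bmod m$. This sequence is admissible with period $p$. The profile \eqref{eq:hardprofile} can be evaluated in time polynomial in $\log m$ and the number of bits requested, without knowledge of $p$.

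(b) Let $m=(2P_1+1)(2P_2+1)$ and take $g=4$. Its order is $p=P_1P_2$, which exceeds $100K$ for large $m$. Every divisor $d>1$ of $p$ gives the factorization of $m$: either $2d+1$ is a factor, or $4d$ is Euler's totient of $m$. Let $S_i$ be the union of the cells whose denominator gives the factorization in this way, with the $i$th bit of the smaller prime equal to $1$. This set has a circuit of polynomial size. It is empty if that bit is $0$. If the bit is $1$, it has mass at least $\gamma L$ on the event in Lemma~\ref{lem:spots}(b). An estimator thus finds all the bits with constant probability.

(c) If $p<100K$, we find $p$ by direct search. Otherwise we draw a sample with a fresh $\chi$, compute its denominator $d$, and replace $g$ by $g^d$. The order never increases, and with constant probability it drops by a factor of at least two. After an expected $O(\log m)$ rounds the order is below $100K$. Multiplying it by all the exponents used gives a multiple of the original order that has polynomially many bits. Such a multiple, for a random $g$, suffices for the standard reduction from factoring to order finding \cite{Miller,Shor}.
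\end{proof}

\begin{remark}
In these instances the profile has the full amplitude $\lambda$. On the event in Lemma~\ref{lem:spots}(b), the intensity $|u|^2$ reaches order $L$ at $t=1$, so the coefficient of the nonlinear term becomes exponentially large in the number of input bits.
\end{remark}

\section{Conclusions and open questions}\label{sec:concl}

We have given a quantum algorithm for the defocusing NLS equation with chirped initial data whose profile is bounded, with two derivatives, by any fixed constant. At constant accuracy its cost is polylogarithmic in the width of the profile, the time and the resolution. Classical algorithms for the same task need a number of queries that is a power of the width. The M\"obius linearization of the Riccati equation thus yields an exponential quantum advantage for a conservative system with a quartic Hamiltonian.

Several questions remain. The first is whether Problem~\ref{prb:main} is $\mathsf{BQP}$ hard. The second concerns the focusing equation, where a long profile may contain exponentially many solitons and the reflection coefficient no longer determines the solution. The third is whether the cost can be made polynomial in $\lambda$. A related question is what happens without the chirp, when the reflection can be almost total. Finally, it would be valuable to know whether a similar result holds for equations that are close to integrable, such as anharmonic oscillator chains at low energy density.

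\appendix
\section{Auxiliary lemma}\label{app}

The following lemma bounds the transfer matrices over all subintervals in terms of the full one. The argument with a positive harmonic function is of a kind that is standard in nonlinear Fourier analysis \cite{TT}.

\begin{lemma}\label{lem:partial}
Let $R,\Lambda\ge1$, and let $u$ be supported in $[-R,R]$ with $|u|\le\Lambda$. Suppose that $\|M(-R,R;\xi)\|\le P$ for all real $\xi$. Then $\|M(x_1,x_2;\xi)\|\le CP^2R\Lambda$ for all $x_1$, $x_2$ and real $\xi$, where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Fix $x\in[-R,R]$, and put $M_1=M(-R,x;\xi)$ and $M_2=M(x,R;\xi)$, with entries $a_1,b_1$ and $a_2,b_2$. The functions $\phi_1=e^{i\xi x}\bar b_1/a_1$ and $\phi_2=e^{-i\xi x}b_2/a_2$ solve the Riccati equations
\begin{align*}
 \partial_x\phi_1&=i\xi\phi_1+\bar u-u\phi_1^2\,,&\phi_1(-R)&=0\,,\\
 -\partial_x\phi_2&=i\xi\phi_2+u-\bar u\phi_2^2\,,&\phi_2(R)&=0\,.
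\end{align*}
We use these equations to define $\phi_1$ and $\phi_2$ for $\im\xi\ge0$. We have
\[
 \partial_x|\phi_1|^2=-2\im\xi\,|\phi_1|^2+2\re(u\phi_1)(1-|\phi_1|^2)\,,
\]
and likewise for $\phi_2$ in the opposite direction. Hence both solutions exist on the whole interval and satisfy $|\phi_j|<1$ and $|\phi_j|\le\Lambda/\im\xi$. They depend analytically on $\xi$. With $F=\phi_1\phi_2$, the function
\[
 H=\re\frac{1-F}{1+F}=\frac{1-|F|^2}{|1+F|^2}
\]
is positive and harmonic in the upper half-plane and continuous up to the real axis. On the line $\im\xi=2\Lambda$ we have $|F|\le1/4$, so $H\le5/3$. A positive harmonic function dominates the Poisson integral of its boundary values. Thus the integral of $H$ over any real interval of length $1$ is $O(\Lambda)$.

For real $\xi$, the lower right entry of $M_1M_2$ is $a=a_1a_2(1+F)$. Also $|a_2|^{-2}=1-|\phi_2|^2\le1-|F|^2$. Therefore
\[
 |a_1|^2\le|a|^2H\le P^2H\,.
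\]
The Dyson series shows that $a_1$ is the Fourier transform of a finite measure supported in $[0,2R]$. Let $\sigma$ be the supremum of $|a_1|$ on the real axis. Bernstein's inequality gives $|\partial_\xi a_1|\le2R\sigma$, so $|a_1|\ge\sigma/4$ on some interval of length $1/(2R)$. Integrating over this interval gives $\sigma^2\le CP^2R\Lambda$.

We conclude that $\|M(-R,x;\xi)^{\pm1}\|^2\le CP^2R\Lambda$ for every $x$. The lemma now follows from $M(x_1,x_2;\xi)=M(-R,x_1;\xi)^{-1}M(-R,x_2;\xi)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BBK} R. Babbush, D. W. Berry, R. Kothari, R. D. Somma and N. Wiebe, ``Exponential quantum speedup in simulating coupled classical oscillators,'' \emph{Phys. Rev. X} 13, 041041, 2023.
\bibitem{Krovi} H. Krovi, ``Quantum algorithms to simulate quadratic classical Hamiltonians and optimal control,'' arXiv:2404.07303, 2024.
\bibitem{Schade} M. Schade, S. Simon, N. Wiebe, S. Keating, C. B\"osch and A. Fichtner, ``Quantum simulation of dissipative non-Markovian coupled classical oscillators,'' arXiv:2609.20721, 2026.
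\bibitem{Liu} J.-P. Liu, H. \O. Kolden, H. K. Krovi, N. F. Loureiro, K. Trivisa and A. M. Childs, ``Efficient quantum algorithm for dissipative nonlinear differential equations,'' \emph{Proc. Natl. Acad. Sci.} 118, e2026805118, 2021.
\bibitem{LiAn} Y. Li and D. An, ``Fast-forwarding quantum algorithms for weakly nonlinear dissipative differential equations and beyond,'' arXiv:2608.25822, 2026.
\bibitem{Bravyi} S. Bravyi, A. Byrne, M. Zayats and S. Zhuk, ``Quantum algorithms for stochastic nonlinear differential equations,'' arXiv:2606.08349, 2026.
\bibitem{Lewis} D. Lewis, S. Eidenbenz, B. Nadiga and Y. Suba\c{s}\i, ``Limitations for quantum algorithms to solve turbulent and chaotic systems,'' \emph{Quantum} 8, 1509, 2024.
\bibitem{Ameri} A. Ameri, J. Carolan, A. M. Childs and H. Krovi, ``Quantum lower bounds for simulating fluid dynamics,'' arXiv:2603.12161, 2026.
\bibitem{Wang} J. Wang, Y. Wang, B. Li, J.-P. Liu and Z. Ji, ``Near-optimal quantum algorithm and complexity analysis for Riccati problems,'' arXiv:2609.37207, 2026.
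\bibitem{ZS} V. E. Zakharov and A. B. Shabat, ``Interaction between solitons in a stable medium,'' \emph{Sov. Phys. JETP} 37, 823--828, 1973.
\bibitem{ZM} V. E. Zakharov and S. V. Manakov, ``Asymptotic behavior of non-linear wave systems integrated by the inverse scattering method,'' \emph{Sov. Phys. JETP} 44, 106--112, 1976.
\bibitem{DZ} P. Deift and X. Zhou, ``Long-time asymptotics for solutions of the NLS equation with initial data in a weighted Sobolev space,'' \emph{Comm. Pure Appl. Math.} 56, 1029--1077, 2003.
\bibitem{KS} T. Kailath and A. H. Sayed, ``Displacement structure: theory and applications,'' \emph{SIAM Review} 37, 297--386, 1995.
\bibitem{NY} H. Ni and L. Ying, ``Fast phase factor finding for quantum signal processing,'' arXiv:2410.06409, 2024.
\bibitem{Shor} P. W. Shor, ``Polynomial-time algorithms for prime factorization and discrete logarithms on a quantum computer,'' \emph{SIAM J. Comput.} 26, 1484--1509, 1997.
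\bibitem{CD} J. F. Clauser and J. P. Dowling, ``Factoring integers with Young's $N$-slit interferometer,'' \emph{Phys. Rev. A} 53, 4587--4590, 1996.
\bibitem{Zhu} C. Zhu, Z. Meng, Y. Zhang and Y. Yang, ``Quantum algorithm for nonlinear integrable dynamics via the Lax-pair scattering,'' arXiv:2606.29276, 2026.
\bibitem{BG} R. V. Bessonov and P. V. Gubkin, ``Stability of Schur's iterates and fast solution of the discrete integrable NLS,'' arXiv:2402.02434, 2024.
\bibitem{FT} L. D. Faddeev and L. A. Takhtajan, \emph{Hamiltonian Methods in the Theory of Solitons}, Springer, 1987.
\bibitem{EM} A. Edelman and W. F. Mascarenhas, ``On Parlett's matrix norm inequality for the Cholesky decomposition,'' \emph{Numer. Linear Algebra Appl.} 2, 243--250, 1995.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe, ``Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics,'' \emph{Proc. STOC}, 193--204, 2019; arXiv:1806.01838.
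\bibitem{Rall} P. Rall, ``Faster coherent quantum algorithms for phase, energy, and amplitude estimation,'' \emph{Quantum} 5, 566, 2021.
\bibitem{Cleve} R. Cleve, ``The query complexity of order-finding,'' \emph{Inform. and Comput.} 192, 162--171, 2004.
\bibitem{Miller} G. L. Miller, ``Riemann's hypothesis and tests for primality,'' \emph{J. Comput. System Sci.} 13, 300--317, 1976.
\bibitem{TT} T. Tao and C. Thiele, ``Nonlinear Fourier analysis,'' arXiv:1201.5129, 2012.
\end{thebibliography}

\end{document}
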